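# On a Lower Bound for All Wide-Neighbourhood Linesearches in the Long-Step Primal-Dual Second-Order Corrector Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Primal-Dual Second-Order Corrector (PDSOC) algorithm for Linear Programming (LP) searches along a parabola determined by the Newton direction and a corrector. With either of the two linesearches studied by Cartis [4], it reduces the duality gap of a problem with $n$ variables by a factor $e^L$ in $O(n^{3/4}L)$ iterations. We investigate how far this bound can be improved.

Fix a wide neighbourhood of the central path and an upper bound $\overline\sigma<1$ on the centring parameters. For every large $n$, we construct an LP problem with real data and a starting point on its central path. From this point, **every** choice of stepsizes and centring parameters that keeps the iterates in the neighbourhood requires $\Omega((n/\log n)^{2/3}L)$ iterations, for all $L\in[\log 2,n^{1/13}]$. Hence no such linesearch attains the bound $O(\sqrt n\,L)$. The exponent $2/3$ is sharp for central starting points.

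On the same problems and for the same $L$, the two linesearches of [4] require $\Omega(n^{3/4}L/(\log n)^{13/4})$ iterations, under the assumptions on the centring parameters that are made for the upper bound.

## 1 Introduction

Short-step interior point methods reduce the duality gap of a Linear Programming (LP) problem with $n$ variables by a factor $e^L$ in $O(\sqrt n\,L)$ iterations. Long-step methods keep the centring parameter away from one and work in a wide neighbourhood of the central path. The classical bound for the long-step primal-dual method [7, 12] is only $O(nL)$.

The Primal-Dual Second-Order Corrector (PDSOC) algorithm narrows this difference by adding a corrector, weighted by the squared stepsize, to the Newton step. The analysis of Zhang and Zhang [13] gives $O(n^{3/4}L)$ iterations when each step goes to the boundary of the neighbourhood, a rule called the $\gamma$ procedure. Cartis [4] identified the search arc as the quadratic Taylor polynomial of a local path. She also proved the same bound for the $\sigma\beta$ procedure, a linesearch due to Powell. One may hope that a finer analysis, or a better linesearch, would bring the exponent down to $1/2$.

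We show that neither does. Fix the wide neighbourhood and an upper bound $\overline\sigma<1$ on the centring parameters, and let $\log2\le L\le n^{1/13}$. Our main result (Theorem 5.4) gives LP problems with central starting points on which every run of the algorithm with iterates in the neighbourhood takes
$$\Omega\big((n/\log n)^{2/3}L\big)$$
iterations. The stepsizes and centring parameters may be chosen with full knowledge of the problem, and the arcs between iterates may leave the neighbourhood. A short complementary argument (Proposition 5.5) shows that the exponent $2/3$ cannot be raised for central starting points.

We then consider the $\gamma$ and $\sigma\beta$ procedures under the assumptions of Theorems 4.8 and 4.4 of [4]. On the same problems, both take $\Omega(n^{3/4}L/(\log n)^{13/4})$ iterations (Theorem 6.2). Thus the exponent in those two theorems is exact.

The construction starts from the Taylor interpretation in [4]. A step perturbs each complementarity product by a cubic and a quartic term in the stepsize. The cubic term causes the exponent $3/4$, but its sign varies, and a linesearch may cancel it over many iterations. For uniform circular motion, however, the quadratic Taylor polynomial satisfies
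$$|1+\mathrm ih-h^2/2|^2=1+h^4/4.$$
There is no cubic term, and every step lands outside the circle. We make two linear functions of the iterate rotate about $\sqrt{n/\log n}$ times whenever the gap is halved. We then force the overshoot to be subtracted from only $O(\log n)$ products, which can afford it only if the steps are short.

We remark that earlier lower bounds stay at or below the order $\sqrt n\,L$. Todd and Ye [10] showed that a broad class of long-step methods may need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. Deza et al. [5] approached $\sqrt n$ with redundant Klee–Minty cubes. With such cubes, Mut and Terlaky [8] obtained every exponent below $1/2$ for a predictor-corrector method. The exponential bound of Allamigeon et al. [2] requires exponentially large $L$. In the other direction, Ai and Zhang [1] attained $O(\sqrt n\,L)$ in a wide neighbourhood by changing the search direction.

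Some of our ingredients have precedents. Polygonal approximations of a conic were used for lower bounds by Powell [9], and repeated constraints appear in [5]. The chains of Subsection 4.2 are a hyperbolic relative of the folding construction of Ben-Tal and Nemirovski [3].

Sections 2 and 3 fix the terminology and describe the algorithm. Section 4 constructs the problems. Section 5 treats arbitrary stepsizes, and Section 6 the two procedures of [4]. Section 7 concludes.

## 2 LP terminology and self-dual systems

We consider the problems
$$\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ x\ge0,\tag{P}$$
$$\max\ b^\top y\quad\text{subject to}\quad A^\top y+s=c,\ s\ge0,\tag{D}$$
where $x\in\mathbb R^n$. We assume that $A$ has full row rank and that there is a *strictly feasible* point $w=(x,y,s)$, that is, a feasible one with $x,s>0$. Arithmetic is exact. Products and quotients of vectors are componentwise, $\mathbf 1$ is the vector of ones, and $|\cdot|$ is the Euclidean norm.

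At a strictly feasible point, let $\mu:=x^\top s/n$, and call $v_i:=x_is_i/\mu$ the *relative products*. The central path is given by $v=\mathbf 1$. For $\gamma\in(0,1)$, the wide neighbourhood $\mathcal N_\gamma$ consists of the strictly feasible points with $v\ge\gamma\mathbf 1$.

An affine subspace $\mathcal L\subset\mathbb R^N\times\mathbb R^N$ is a *self-dual system* in the *pairs* $(x_i,s_i)$ if it has dimension $N$ and $\Delta x^\top\Delta s=0$ on its direction space $\mathcal L_0$. By polarization, exchanging $x$ and $s$ maps $\mathcal L_0$ onto $\mathcal L_0^\perp$. Hence there is a problem (P) in $2N$ variables whose equations define $\mathcal L$, and whose dual slacks range over the exchanged copy of $\mathcal L$. A positive point $(x,s)\in\mathcal L$ represents the strictly feasible point with primal part $(x,s)$ and dual slack $(s,x)$.

A positive point of $\mathcal L$ is determined by its products. Indeed, for two points with equal products, the terms $\Delta x_i\Delta s_i$ sum to zero, and each is negative unless the two pairs coincide.

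A pair $(x,s)$ may be given a positive integer *weight* $\ell$. It then stands for $\ell$ ordinary pairs subject to
$$x_1=\dots=x_\ell=x/\sqrt\ell,\qquad s_1+\dots+s_\ell=\sqrt\ell\,s.$$
This substitution preserves self-duality. We only meet points with $s_1=\dots=s_\ell$, whose common relative product is $v=xs/(\ell\mu)$.

We write $[r,p]$ for the pair $(r+p,r-p)$. Its product is $r^2-p^2$, and it is positive if and only if $r>|p|$.

## 3 The PDSOC algorithm

### 3.1 The search arc

Given a strictly feasible $w$ and a centring parameter $\sigma\in(0,1)$, the algorithm solves
$$A\,dx=0,\quad A^\top dy+ds=0,\quad s\,dx+x\,ds=\sigma\mu\mathbf 1-xs,\tag{3.1}$$
$$A\,dx^c=0,\quad A^\top dy^c+ds^c=0,\quad s\,dx^c+x\,ds^c=-dx\,ds.\tag{3.2}$$
It moves to $w(\theta):=w+\theta\,dw+\theta^2dw^c$ for some $\theta\in(0,1]$. Multiplying out gives
$$x(\theta)s(\theta)=(1-\theta)xs+\theta\sigma\mu\mathbf 1+E(\theta),\qquad E(\theta):=\theta^3(dx\,ds^c+dx^cds)+\theta^4dx^cds^c.\tag{3.3}$$
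We call $E_i$ the *error* of pair $i$. By orthogonality, the errors sum to zero. The iterates $w^k$ therefore satisfy
$$\mu_{k+1}=(1-\theta_k+\theta_k\sigma_k)\mu_k,\qquad v_i^{k+1}-1=\chi_k(v_i^k-1)+E_i^k/\mu_{k+1},\tag{3.4}$$
where $\chi_k:=(1-\theta_k)\mu_k/\mu_{k+1}\in[1-\theta_k,\,1-\theta_k\sigma_k]$. The coefficient of $\theta^j$ in a function $f$ is denoted by $f^{[j]}$.

### 3.2 Stepsize procedures

Given $\gamma,\overline\sigma\in(0,1)$, a run of the algorithm is *admissible* if $0<\sigma_k\le\overline\sigma$, $0<\theta_k\le1$ and $w^k\in\mathcal N_\gamma$ for all $k$.

The two procedures in [4] take the largest $\theta_k\le1$ such that, for all $i$ and all $\theta\in[0,\theta_k]$,
$$x_i(\theta)s_i(\theta)\ge\gamma(1-\theta+\theta\sigma_k)\mu_k\qquad\text{(the $\gamma$ procedure)},$$
$$x_i(\theta)s_i(\theta)\ge\min(x_i^ks_i^k,\ \sigma_k\beta\mu_k)\qquad\text{(the $\sigma\beta$ procedure)},$$
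where $\beta\in(0,1)$. The resulting algorithms are called PDSOC$^\gamma$ and PDSOC$^{\sigma\beta}$. Their $O(n^{3/4}L)$ bounds assume $0<\underline\sigma\le\sigma_k\le\overline\sigma$ and, for PDSOC$^{\sigma\beta}$, that $\sigma_k$ is nonincreasing.

### 3.3 The algorithm on a self-dual system

At a positive point of a self-dual system, the last equations of (3.1) and (3.2) have unique solutions in $\mathcal L_0$. These represent the directions for the associated LP problem, so the algorithm can be run in $\mathcal L$. The copies in a weighted pair remain equal by symmetry. For a pair $[r,p]$ of weight $\ell$, the equations are
$$2(r\,dr-p\,dp)=\ell\sigma\mu-(r^2-p^2),\qquad 2(r\,dr^c-p\,dp^c)=(dp)^2-(dr)^2.\tag{3.5}$$
The error of the pair, summed over its copies, is $\mathcal E(r)-\mathcal E(p)$, where
$$\mathcal E(z):=2\theta^3dz\,dz^c+\theta^4(dz^c)^2.$$

## 4 Construction of the LP problems

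Fix $\gamma,\overline\sigma\in(0,1)$. We choose $\eta\in(0,10^{-3}]$ sufficiently small in terms of $\gamma$ and $\overline\sigma$, and then take $n$ sufficiently large. Set
$$M:=\lfloor n/7\rfloor,\quad m:=2\lceil\eta^{-13}\log n\rceil,\quad W:=\eta^{-6}m,\quad K:=\sqrt{\frac{3M}{2\pi W}},\quad\Lambda:=n^{1/13}.\tag{4.1}$$
Note that $\Lambda=o(K^{1/6})$. In the proofs, the constants in $O$, $\Omega$ and $\Theta$ may depend on $\gamma$ and $\overline\sigma$, but **not on $\eta$**. Quantities written with $\Omega$ or $\Theta$ are positive. The symbol $\tilde O$ also hides powers of $\log n$, and $o(1)$ refers to $n\to\infty$.

### 4.1 The core system

Let $I:=\lceil K\Lambda W\rceil$ and $t_i:=i/W$ for $|i|\le I$. The *core* has a *grid pair* $(x_i,s_i)$ of weight one for each such $i$. It also has three *heavy pairs* $[G_l,P_l]$, $l=0,1,2$, of weight $M$.

Choose an orthogonal matrix $U$ with $U\mathbf 1=(\sqrt3,0,0)^\top$. Define the following vectors in $\mathbb R^3$, with components numbered $0,1,2$:
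$$Z:=UG,\qquad X:=Z+P,\qquad S:=Z-P,\qquad a(t):=\Big(1,\ \frac{\cos t}{20K},\ \frac{\sin t}{20K}\Big)^{\!\top}.$$
With a free scalar $u$, the equations of the core are
$$\sum_ie^{t_i/K}x_i=1,\qquad X=\sum_ia(t_i)x_i,\tag{4.2}$$
$$s_i=s(t_i),\qquad s(t):=\tfrac12\big(e^{-t/K}+ue^{t/K}\big)-a(t)^\top S.\tag{4.3}$$
The solution space has dimension $2I+4$, which is the number of pairs. On its direction space,
$$\sum_i\Delta x_i\Delta s_i=-\Delta X^\top\Delta S=-(|\Delta G|^2-|\Delta P|^2).$$
So the core is self-dual.

Let $J(z_0,z_1,z_2)^\top:=(0,-z_2,z_1)^\top$, so that $a(t+h)=e^{hJ}a(t)$. Put
$$q(t):=2K^2(\cosh(t/K)-1),\qquad\omega(t):=\frac1{1+|t|}+\frac1K.$$
For real $t$ we have $q(t)\ge t^2$. Treating $|t|\le K$ and $|t|>K$ separately gives
$$\frac{e^{|t|/K}}{1+q(t)}=O(\omega(t)^2),\qquad\frac{K(e^{|t|/K}-1)}{1+q(t)}=O(\omega(t)).\tag{4.4}$$
The function $\omega$ varies by a bounded factor on unit intervals. For every real $\tau$,
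$$\sum_i\omega(t_i-\tau)=O(W\Lambda),\qquad\sum_i\omega(t_i-\tau)^2=O(W).\tag{4.5}$$

**Lemma 4.1** *Prescribe a number $\mu$ and relative products such that*
$$e^{-\Lambda}\le3M\mu\le1,\qquad|v_i-1|\le\eta\ \text{ for grid pairs},\qquad|v_l-1|\le K^{-3/2}\ \text{ for heavy pairs}.\tag{4.6}$$
*The core has exactly one positive point with the corresponding products. There $u>0$, and with $B:=\sqrt u$,*
$$B=(1+o(1))\sqrt{3M\mu},\quad G_l=\sqrt{M\mu}\,(1+O(K^{-3/2})),\quad|P|=O(BK^{-3/4}),\quad|JP|=\Theta(B/K).\tag{4.7}$$
*Moreover, with $\tau:=-K\log B$,*
$$s(\tau+t)=\frac B{2K^2}F(t),\qquad F(t)=q(t)+Y+T(t),\tag{4.8}$$
*where $|Y-1|\le0.02$ and $T$ is a real combination of $\cos t$ and $\sin t$ of amplitude at most $0.01$.*

**Proof.** Uniqueness was shown in Section 2. Let $B_0:=\sqrt{3M\mu}$. For $P$ in the ball $|P|\le B_0K^{-3/4}$, put $G_l:=(M\mu v_l+P_l^2)^{1/2}$. Then $G$ is as in (4.7), and
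$$Z=UG=(B_0,0,0)^\top+O(B_0K^{-3/2}).$$
Subject to (4.2), minimize the strictly convex function
$$\tfrac12\sum_ie^{-t_i/K}x_i+\tfrac12|X-2Z|^2-\mu\sum_iv_i\log x_i.$$
The minimizer exists and depends continuously on $P$. Let $Q:=X-Z$ and $S:=Z-Q$. The optimality conditions state that $x_is(t_i)=\mu v_i$ for a suitable multiplier $u$. A fixed point of $P\mapsto Q$ thus gives the required point. We estimate $Q$ for an arbitrary $P$ in the ball.

Summing the products gives
$$\tfrac12\sum_ie^{-t_i/K}x_i+\tfrac12u-X^\top S=O(\mu I)=o(B_0^2).$$
Here $X^\top S=|Z|^2-|Q|^2$. Also $\sum_ie^{-t_i/K}x_i\ge X_0^2$, by (4.2) and the Cauchy–Schwarz inequality. With $\bar Q:=Q/B_0$, we obtain
$$u/B_0^2\le1-2\bar Q_0-2|\bar Q|^2+o(1+|\bar Q|).$$
The number $-K\log B_0$ lies in $[0,K\Lambda/2]$. Positivity of $s$ at the nearest grid point gives
$$u/B_0^2\ge1-2\bar Q_0-o(1+|\bar Q|).$$
Hence $\bar Q=o(1)$ and $u=(1+o(1))B_0^2$. In particular, the grid extends by at least $K$ on both sides of $\tau$.

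Now (4.8) holds with $Y=2K^2(1-S_0/B)$. Since $|JX|\le X_0/(20K)$ and $S=2Z-X$, the amplitude of $T$ is at most $1/200+o(1)$. Further,
$$x_i=\frac{B_0^2}{\pi WB}\cdot\frac{v_i}{F(t_i-\tau)},\tag{4.9}$$
so $X_0=(1+o(1))B$ gives $W^{-1}\sum_iv_i/F(t_i-\tau)=\pi+o(1)$.

For fixed $Y'>0$, dominated convergence gives $W^{-1}\sum_i(q(t_i-\tau)+Y')^{-1}\to\pi/\sqrt{Y'}$. Comparison with $Y'=0.99$ and $Y'=1.01$, using $\eta\le10^{-3}$, shows that $|Y-1|\le0.02$. Consequently $|v_i/F-1/(1+q)|\le0.04/(1+q)$ at the points $t_i-\tau$. As $\int e^{\mathrm it}(1+t^2)^{-1}dt=\pi/e$, it follows from (4.9) that $|JX|=\Theta(B/K)$. Therefore $|JQ|=\Theta(B/K)$.

Finally, $S_0=B+O(B/K^2)$, while (4.2), (4.4), (4.5) and (4.9) give
$$X_0-B=\sum_i\big(1-e^{(t_i-\tau)/K}\big)x_i=O(B\Lambda/K).$$
Thus $|Q|=|X-S|/2=O(B\Lambda/K)=o(B_0K^{-3/4})$. Brouwer's theorem provides the fixed point. □

We shall often use the consequence $B^2/K^2=\Theta(W\mu)$ of (4.1) and (4.7).

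### 4.2 The chains

Let $\sinh\phi=\frac12\sqrt{\gamma/M}$. For each $l\in\{1,2\}$, introduce new variables $r_1,\dots,r_m$. Define $g_1:=G_l$, $p_1:=P_l$ and
$$g_{j+1}:=g_j\cosh\phi-r_j\sinh\phi,\qquad p_{j+1}:=r_j\cosh\phi-g_j\sinh\phi,\qquad1\le j\le m.\tag{4.10}$$
Replace the heavy pair $[G_l,P_l]$ by the $m$ *chain pairs* $[r_j,p_j]$, of weight one, and the *end pair* $[g_{m+1},p_{m+1}]$, of weight $M-m$.

Since $g_{j+1}^2-p_{j+1}^2=g_j^2-r_j^2$, we have the identities of quadratic forms
$$g_j^2-p_j^2=\sum_{i=j}^m(r_i^2-p_i^2)+g_{m+1}^2-p_{m+1}^2.\tag{4.11}$$
Each replacement adds $m$ dimensions and $m$ pairs, so the new system is self-dual.

At a positive point, $g_{j+1}>|p_{j+1}|$ implies $g_j>r_j>|p_j|$. Every positive point therefore projects to a positive point of the core. By (4.11), summing the equations (3.5) shows that $[g_j,p_j]$ obeys the equations of a pair of weight $M-j+1$. In particular, *the directions of the new system project exactly to those of the core*. The chains only determine how the products and errors of two heavy pairs are shared out.

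The total weight is $N=3M+2I+1\le n/2$. To the associated LP problem we add $n-2N$ variables, each fixed by an equation $x_i=1$. Their errors vanish, so from a central start their relative products remain equal to one. We call the resulting problem $(\mathrm P_n)$.

Lemma 4.1 gives a central point of the core with $\mu_0:=1/(3M)$. Put $r_j:=(p_j^2+\mu_0)^{1/2}$ successively. Then $g_j^2-r_j^2=(M-j)\mu_0$, so all pairs are positive and have relative product one. This defines the starting point $w^0$ on the central path of $(\mathrm P_n)$.

## 5 On the complexity of the PDSOC algorithm with arbitrary stepsizes

The main result of this section is Theorem 5.4, which needs three lemmas.

Let $V$ be the sum of the relative products of the $2m$ chain pairs. An iterate in $\mathcal N_\gamma$ is *regular* if its projection satisfies (4.6) and $V\le W$. At a regular iterate, with $\sigma\le\overline\sigma$, put
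$$\omega_i:=\omega(t_i-\tau),\qquad\xi:=K^{-1/2}+\frac1W\sum_{|i|\le I}|v_i-1|\,\omega_i^2,\qquad\nu:=\frac{K(1-\sigma)}2,\qquad\delta:=K\theta.$$
Then $\xi=O(\eta)$ and $\nu=\Theta(K)$. The first lemma says that the directions of $(P_1,P_2)$ are those of a uniform rotation, up to a relative error $O(\xi)$.

**Lemma 5.1** *At a regular iterate,*
$$dP=\nu JP+O(\xi B),\qquad dP^c=\tfrac12\nu^2J^2P+O(\xi KB),\tag{5.1}$$
$$du/u=-(1-\sigma)+O(\xi),\qquad du^c/u=O(\xi K).\tag{5.2}$$
*If $\delta\le1$, then the error of grid pair $i$ is $O(\mu\delta^3\omega_i^2)$, and the error of each heavy pair is $O(W\mu\delta^3)$.*

**Proof.** We compare the directions with the Taylor coefficients of an explicit path.

*Step 1: variations of the dual function.* For $\zeta=(\zeta_u,\zeta_S)\in\mathbb R\times\mathbb R^3$, define
$$\zeta(t):=\tfrac12\zeta_ue^{t/K}-a(t)^\top\zeta_S,\qquad\|\zeta\|^2:=\sum_i\frac{x_i}{s_i}\zeta(t_i)^2+|\zeta_S|^2.$$
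We can write
$$K\zeta(\tau+t)=z_1e^{t/K}+z_2K(e^{t/K}-1)+z_3\cos t+z_4\sin t,$$
with $z_2,z_3,z_4=O(|\zeta_S|)$. At least $W$ grid points have $|t_i-\tau|\le1$, and there $x_i/s_i=\Theta(K^2/W)$. Hence $K\zeta(t_i)=O(\|\zeta\|)$ at one of them, which gives $z_1=O(\|\zeta\|)$. Also
$$\zeta_u=2B(z_1/K+z_2)=O(B\|\zeta\|).\tag{5.3}$$

For $|\operatorname{Im}t|\le\frac12$, we have $\operatorname{Re}q(t)\ge\frac12q(\operatorname{Re}t)-\frac14$, and so $|F(t)|\ge\frac12(1+q(\operatorname{Re}t))$. Put $\Gamma:=K\|\zeta\|/B$. By (4.4), for $|\operatorname{Im}t|\le\frac12$ and complex $|h|\le\frac14$,
$$\frac{s'(t)}{s(t)}=O(\omega),\qquad\frac{\zeta(t+h)}{s(t)}=O(\Gamma\omega),\qquad\frac{\zeta'(t+h)}{s(t)}=O(\Gamma\omega^2),\tag{5.4}$$
where $\omega=\omega(\operatorname{Re}t-\tau)$.

*Step 2: the comparison path.* For complex $|\theta|\le1/(4K)$, let $\lambda:=(1-\theta+\theta\sigma)^{1/2}$ and $h:=-K\log\lambda$. Then $h=\nu\theta+O(K|\theta|^2)$ and $|h|\le\frac14$. Let $\hat X,\hat S,\hat Z,\hat P$ be the images of $X,S,Z,P$ under $\lambda e^{hJ}$, and put
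$$\hat u:=\lambda^2u,\qquad\hat s_i:=\lambda s(t_i-h),\qquad\hat x_i:=\mu\big((1-\theta)v_i+\theta\sigma\big)/\hat s_i.$$
These functions satisfy (4.3) exactly. By (4.7),
$$\begin{aligned}\hat Z^{[1]}&=-\tfrac12(1-\sigma)Z+O(BK^{-1/2}),&\hat Z^{[2]}&=O(BK^{1/2}),\\ \hat P^{[1]}&=\nu JP+O(BK^{-3/4}),&\hat P^{[2]}&=\tfrac12\nu^2J^2P+O(B).\end{aligned}\tag{5.5}$$
By (5.4), $\hat s_i/s_i-1=O(\omega_i)$. Cauchy's estimate gives $\hat s_i^{[j]}/s_i=O(K^j\omega_i)$ for $j=1,2$.

*Step 3: the residual in (4.2).* Define
$$R_\zeta(\theta):=\sum_i\zeta(t_i)(\hat x_i-x_i)+\zeta_S^\top(\hat X-X).$$
By (4.2), we have $\lambda\sum_i\zeta(t_i+h)x_i+\zeta_S^\top\hat X=\frac12\zeta_u$ for every $\theta$, including $\theta=0$. With $H(t):=\zeta(t+h)/s(t)$ and $f(t):=H(t-h)-H(t)$, it follows that
$$R_\zeta=\lambda\mu\sum_i\Big(f(t_i)+(v_i-1)f(t_i)+O(K^{-1})H(t_i-h)\Big).\tag{5.6}$$
By (5.4), $H=O(\Gamma\omega)$ and $H'=O(\Gamma\omega^2)$. Thus $f=O(\Gamma\omega^2)$ for $|\operatorname{Im}t|\le\frac14$. The second and third terms in (5.6) sum to $O(W\Gamma\xi)$ and $O(W\Gamma\Lambda/K)$, respectively.

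For the first term we use the contour argument for the trapezoidal rule (see [11]). Let $\bar t:=(I+\frac12)/W$. Then
$$\sum_if(t_i)=\frac W{2\mathrm i}\oint f(t)\cot(\pi Wt)\,dt,$$
taken around the rectangle $|\operatorname{Re}t|\le\bar t$, $|\operatorname{Im}t|\le\frac14$. Replacing the cotangent by $-\mathrm i$ on the upper half of the contour, and by $\mathrm i$ on the lower half, produces $W\int_{-\bar t}^{\bar t}f$.

This replacement changes the cotangent by $O(e^{-\pi W/2})=O(1/K)$ on the horizontal sides, where $\int|f|=O(\Gamma)$. It changes it by $O(1)$ on the vertical sides, where $f=O(\Gamma/K^2)$. Moreover, $\int_{-\bar t}^{\bar t}f$ is the difference of two integrals of $H$ over segments of length $|h|$ at $\pm\bar t$, so it is $O(\Gamma/K)$. Hence $\sum_if(t_i)=O(W\Gamma/K)$.

Altogether $R_\zeta=O(W\mu\Gamma\xi)=O(\xi B\|\zeta\|/K)$. By Cauchy's estimate,
$$R_\zeta^{[1]}=O(\xi B\|\zeta\|),\qquad R_\zeta^{[2]}=O(\xi KB\|\zeta\|).\tag{5.7}$$

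*Step 4: the Newton direction.* Take $\zeta:=(du,dS)-(\hat u,\hat S)^{[1]}$ and $D:=dZ-\hat Z^{[1]}$. The first coefficients of $(\hat x_i,\hat s_i)$ satisfy the last equation in (3.1). Therefore
$$ds_i-\hat s_i^{[1]}=\zeta(t_i),\qquad dx_i-\hat x_i^{[1]}=-\frac{x_i}{s_i}\zeta(t_i).$$
We also have $dP-\hat P^{[1]}=D-\zeta_S$ and $dX-\hat X^{[1]}=2D-\zeta_S$.

For the heavy pairs, (3.5) and (4.7) give
$$dG=-\tfrac12(1-\sigma)G+O(BK^{-3/2}+K^{-3/4}|dP|).$$
With (5.5), this yields $|D|=O(\xi B+K^{-3/4}|\zeta_S|)$.

By (4.2), $\sum_i\zeta(t_i)dx_i+\zeta_S^\top dX=0$. Substituting the expressions above gives
$$\|\zeta\|^2=R_\zeta^{[1]}+2\zeta_S^\top D.$$
So $\|\zeta\|=O(\xi B)$ by (5.7). In view of (5.3) and (5.5), this proves the first halves of (5.1) and (5.2). It also gives $dP,dG=O(B)$. By (5.4), (3.1) and $K\omega_i\ge1$, both $ds_i/s_i$ and $dx_i/x_i$ are $O(K\omega_i)$.

*Step 5: the corrector.* Take $\zeta^c:=(du^c,dS^c)-(\hat u,\hat S)^{[2]}$ and $D^c:=dZ^c-\hat Z^{[2]}$. From (3.5), $dG^c=O(B+K^{-3/4}|dP^c|)$. As before, $|D^c|=O(\xi KB+K^{-3/4}|\zeta_S^c|)$.

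The product $\hat x_i\hat s_i$ has no quadratic term, and
$$dx_ids_i-\hat x_i^{[1]}\hat s_i^{[1]}=x_i\zeta(t_i)\big(dx_i/x_i-\hat s_i^{[1]}/s_i\big).$$
Hence (3.2) gives
$$dx_i^c-\hat x_i^{[2]}=-\frac{x_i}{s_i}\big(\zeta^c(t_i)+O(K)\zeta(t_i)\big).$$
Pairing with $\zeta^c$ as in Step 4, we find
$$\|\zeta^c\|^2=R_{\zeta^c}^{[2]}+2(\zeta_S^c)^\top D^c+O(K\|\zeta\|\,\|\zeta^c\|).$$
Thus $\|\zeta^c\|=O(\xi KB)$. Since $\hat u^{[2]}=0$, this completes (5.1) and (5.2). It also shows that $dP^c$ and $dG^c$ are $O(KB)$, and that $ds_i^c/s_i$ and $dx_i^c/x_i$ are $O(K^2\omega_i)$. The bounds on the errors follow from (3.3). □

The next lemma shows that the overshoot of the rotation falls on the chain pairs. In its statement and proof, all variables are divided by $\sqrt\mu$, and we write $\rho_j:=p_j/r_j$.

**Lemma 5.2** *At a regular iterate, each chain satisfies $r_j=O(\sqrt W)$, $dp_j=O(\sqrt M)$ and $dp_j^c=\tilde O(M)$, and $p_j\ge\sqrt\gamma/4$ for $j\ge2$. Further,*
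$$dr_j,\ dp_{j+1}=\rho_jdp_j+\tilde O(1),\qquad dr_j^c,\ dp_{j+1}^c=\rho_jdp_j^c+\frac{1-\rho_j^2}{2r_j}(dp_j)^2+\tilde O(\sqrt M).\tag{5.8}$$
*There are constants $C_1,c_1>0$, independent of $\eta$, such that for every $\theta\in(0,1]$ the errors of the $2m$ chain pairs, in units of $\mu$, sum to at most*
$$W(C_1\xi\delta^3-c_1\delta^4).\tag{5.9}$$

**Proof.** Let $v_j$ be the relative product of $[r_j,p_j]$. We have $p_1^2=O(W)$ and $r_j^2=p_j^2+v_j\ge\gamma$. By (4.11) and regularity, $g_j^2-p_j^2=(1+o(1))M$.

Suppose that $p_j^2\le p_1^2+\sum_{i<j}v_i$, which holds for $j=1$. Then $r_j=O(\sqrt W)$ and $g_j=(1+o(1))\sqrt M$. So (4.10) gives $p_{j+1}=r_j-\frac12\sqrt\gamma+o(1)$. In particular $\frac14\sqrt\gamma\le p_{j+1}\le r_j-\frac14\sqrt\gamma$, and therefore
$$p_{j+1}^2+\tfrac14\sqrt\gamma\,r_j\le r_j^2=p_j^2+v_j.$$
This continues the induction, and summing it gives $\sum_jr_j=O(W)$.

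By convexity, the sum of $r_j^{-2}$ over either half of the chain is $\Omega(m^3/W^2)=\Omega(\eta^{-1}\log n)$. Since $\rho_j^2\le\exp(-\gamma/r_j^2)$ and $\eta$ is small,
$$\prod_{j\le m/2}|\rho_j|\le\frac1n,\qquad\prod_{m/2<j\le m}|\rho_j|\le\frac1n.\tag{5.10}$$

Applying (3.5) to $[r_j,p_j]$ and $[g_j,p_j]$ gives
$$dr_j=\rho_jdp_j+\tilde O(1),\qquad dg_j=(p_j/g_j)dp_j+O(\sqrt M).$$
By (4.10), $dp_{j+1}=(\rho_j+\tilde O(1/M))dp_j+\tilde O(1)$. As $dp_1=O(\sqrt M)$, all $dp_j$ and $dg_j$ are $O(\sqrt M)$. The first part of (5.8) follows.

In the same way,
$$dr_j^c=\rho_jdp_j^c+\frac{(dp_j)^2-(dr_j)^2}{2r_j},\qquad dg_j^c=(p_j/g_j)dp_j^c+O(\sqrt M).$$
Starting from $dp_1^c=O(M)$, we obtain $dp_j^c=\tilde O(M)$, $dg_j^c=\tilde O(\sqrt M)$ and the second part of (5.8).

The first product in (5.10) now gives $dp_j=\tilde O(1)$ for $j>m/2$. The second then gives $dp_{m+1}^c=\tilde O(\sqrt M)$. By (4.11), the errors of the chain pairs belonging to $P_l$ sum to
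$$\mathcal E(g_1)-\mathcal E(p_1)-\mathcal E(g_{m+1})+\mathcal E(p_{m+1})=-\mathcal E(P_l)+\tilde O(\theta^3M).$$
The last term is $\tilde O(\delta^3/K)=O(W\xi\delta^3)$.

The vectors $JP$ and $J^2P$ are orthogonal, of length $\Theta(\sqrt W)$, and $\xi=O(\eta)$ is small. Hence (5.1) gives
$$\mathcal E(P_1)+\mathcal E(P_2)\ge\Omega(W\delta^4)-O(W\xi\delta^3),$$
which proves (5.9). □

A linesearch might try to disturb the grid products until the cubic term in (5.9) outweighs the quartic one. We now show that this cannot happen.

**Lemma 5.3** *Consider an admissible run on $(\mathrm P_n)$ from $w^0$, and suppose that $\mu_j\ge e^{-\Lambda}\mu_0$ for all $j<k$. Then $w^j$ is regular and $\delta_j\le\eta$ for all $j<k$. Moreover,*
$$\sum_{j<k}\delta_j=\Theta\Big(K\log\frac{\mu_0}{\mu_k}\Big),\qquad\sum_{j<k}\delta_j^4=O\Big(1+\log\frac{\mu_0}{\mu_k}\Big).\tag{5.11}$$

**Proof.** Assume inductively that $w^j$ is regular and $\delta_j\le\eta$ for $j<k$. We derive (5.11), and then the same two properties for $k$ when $\mu_k\ge e^{-\Lambda}\mu_0$.

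The first estimate in (5.11) follows from (3.4). In particular, $\sum_{j<k}\delta_j=O(K\Lambda)$.

*The grid pairs.* By (5.2), the numbers $\tau_j=-\frac K2\log u_j$ satisfy $\tau_{j+1}-\tau_j=\Theta(\delta_j)$. Comparison with an integral gives, for real $t$ and $d\ge0$,
$$\sum_{j<k:\ |t-\tau_j|\ge d}\delta_j\,\omega(t-\tau_j)^2=O\Big(\frac1{1+d}+\frac\Lambda K\Big).\tag{5.12}$$
By (3.4) and Lemma 5.1, for $j\le k$,
$$|v_i^j-1|=O\Big(\sum_{j'<j}\delta_{j'}^3\,\omega(t_i-\tau_{j'})^2\Big)=O(\eta^2).\tag{5.13}$$
One of $|t_i-\tau|$ and $|t_i-\tau'|$ is at least $|\tau-\tau'|/2$. Hence (4.5) implies
$$\sum_i\omega(t_i-\tau)^2\omega(t_i-\tau')^2=O\big(W\omega(\tau-\tau')^2\big).$$
It follows that, for $j\le k$,
$$\xi_j\le K^{-1/2}+O\Big(\sum_{j'<j}\delta_{j'}^3\,\omega(\tau_j-\tau_{j'})^2\Big)=O(\eta^2).\tag{5.14}$$

*The chain pairs.* Summing (3.4) over them gives
$$V_{j+1}-2m=\chi_j(V_j-2m)+\Delta_j,\qquad V_0=2m,\tag{5.15}$$
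where $\Delta_j\le W(2C_1\xi_j\delta_j^3-c_1\delta_j^4)$ by (5.9).

Fix $k_0\le k$, and insert (5.14) in $\sum_{k_0\le j<k}\xi_j\delta_j^3$. For the terms with $j'\ge k_0$, use
$$\delta_{j'}^3\delta_j^3\le\eta\,(\delta_{j'}^4\delta_j+\delta_{j'}\delta_j^4).$$
By (5.12), these terms contribute $O(\eta)\sum_{k_0\le j<k}\delta_j^4$.

Again by (5.12), the remaining part of the bound on $\xi_j$ is
$$\xi_j'=O\Big(K^{-1/2}+\frac{\eta^2}{1+\tau_j-\tau_{k_0}}\Big).$$
Young's inequality gives $2C_1\xi_j'\delta_j^3\le\frac14c_1\delta_j^4+O((\xi_j')^3\delta_j)$. Also
$$\sum_{k_0\le j<k}(\xi_j')^3\delta_j=O(\Lambda K^{-1/2}+\eta^6)=O(m/W).$$
For small $\eta$, we conclude that
$$\sum_{k_0\le j<k}\Delta_j\le O(m)-\tfrac12c_1W\sum_{k_0\le j<k}\delta_j^4.\tag{5.16}$$

First let $k_0\le k$ be the last index with $V_{k_0}\le2m$. Since $0\le\chi_j\le1$, relations (5.15) and (5.16) give
$$V_k=O(m)=O(\eta^6W).\tag{5.17}$$
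Next let $k_0=0$. From (5.15), $V_j>0$ and $1-\chi_j\le\theta_j$, we have $\Delta_j\ge V_{j+1}-V_j-2m\theta_j$. The left side of (5.16) is therefore at least $-2m(1+\sum_{j<k}\theta_j)$. This proves the second estimate in (5.11).

*The heavy pairs.* By Hölder's inequality,
$$\sum_{j<k}\delta_j^3\le\Big(\sum_{j<k}\delta_j^4\Big)^{2/3}\Big(\sum_{j<k}\delta_j\Big)^{1/3}=O(\Lambda K^{1/3})=o(K^{1/2}).$$
By Lemma 5.1, the relative product of a heavy pair at $w^k$ differs from one by $O(W/M)\sum_{j<k}\delta_j^3=o(K^{-3/2})$. With (5.13) and (5.17), this shows that $w^k$ is regular if $\mu_k\ge e^{-\Lambda}\mu_0$.

*The next stepsize.* The bound (5.9) holds for every $\theta\in(0,1]$, and the chain products at $w^{k+1}$ are positive. By (3.3),
$$0<V_k+2m+W(C_1\xi_k\delta_k^3-c_1\delta_k^4).$$
With (5.14) and (5.17), this gives $\delta_k^4=O(\eta^2\delta_k^3+\eta^6)$. Hence $\delta_k=O(\eta^{3/2})$, which is at most $\eta$. □

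**Theorem 5.4** *For all $\gamma,\overline\sigma\in(0,1)$ there are $c_2>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\log2\le L\le n^{1/13}$. Then every admissible run of the PDSOC algorithm on $(\mathrm P_n)$, from the central point $w^0$, takes at least*
$$c_2\Big(\frac n{\log n}\Big)^{2/3}L$$
*iterations to achieve $(x^k)^\top s^k\le e^{-L}(x^0)^\top s^0$.*

**Proof.** Let $k$ be the first index with $\mu_k\le e^{-L}\mu_0$. Lemma 5.3 applies, and $\delta_{k-1}\le\eta$ gives $\log(\mu_0/\mu_k)=\Theta(L)$. By Hölder's inequality and (5.11),
$$k\ge\Big(\sum_{j<k}\delta_j\Big)^{4/3}\Big(\sum_{j<k}\delta_j^4\Big)^{-1/3}=\Omega(K^{4/3}L).$$
As $\eta$ is fixed, the result follows from (4.1). □

For completeness, we verify that no construction with a central starting point can give a larger exponent. The proof uses a modified invariant, a standard device in numerical integration [6].

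**Proposition 5.5** *For all $\gamma,\sigma\in(0,1)$ there is $c_3>0$ with the following property. On any problem (P), from any central point, the run with $\sigma_k=\sigma$ and $\theta_k=\theta:=c_3n^{-2/3}$ stays in $\mathcal N_\gamma$. It reduces the gap by a factor $e^L\ge2$ in $O(n^{2/3}L)$ iterations.*

**Proof.** The implied constants depend only on $\gamma$ and $\sigma$ until $c_3$ is fixed. Assume that $|v_i^j-1|\le1-\gamma$ for all $i$ and $j\le k$.

Measure a direction $(z,z')$ by $|z/x|+|z'/s|$. If $z^\top z'=0$, this is $O(|sz+xz'|/\mu)$. Hence $dw$ and $dw^c$ have sizes $O(\sqrt n)$ and $O(n)$, so $|E^{[3]}|=O(n^{3/2}\mu)$ and $|E^{[4]}|=O(n^2\mu)$. Each step changes $x$ and $s$ by factors $1+O(c_3)$. Thus $w^{k+1}$ is strictly feasible, and the same estimates hold there.

Differentiate (3.3). At $w^{k+1}$, the vector $dw^k+2\theta\,dw^{k,c}$ solves (3.1) with the last right-hand side changed by $O(\theta\sqrt n+\theta^2n^{3/2})\mu_k$ in norm. Consequently, componentwise,
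$$dx^{k+1}ds^{k+1}=dx^kds^k+2\theta E^{[3]}+O(\theta n+\theta^2n^2)\mu_k.$$
For $f^k:=x^ks^k-\mu_k\mathbf 1-\frac12\theta^2dx^kds^k$, the cubic errors cancel:
$$f^{k+1}=(1-\theta)f^k+O(\theta^3n+\theta^4n^2)\mu_k=(1-\theta)f^k+O(c_3^2\theta\mu_k).$$
The same holds at the earlier iterations. Since $\chi_j\le1-\theta\sigma$ and $f^0=O(c_3^2\mu_0)$, we obtain $f^{k+1}=O(c_3^2\mu_{k+1})$. So $|v_i^{k+1}-1|=O(c_3^2)$, which closes the induction for small $c_3$. The iteration count follows from (3.4). □

## 6 On the complexity of the PDSOC$^\gamma$ and PDSOC$^{\sigma\beta}$ algorithms

We now apply the two procedures of Subsection 3.2 to $(\mathrm P_n)$ from $w^0$, with $0<\underline\sigma\le\sigma_k\le\overline\sigma$. Constants may also depend on $\underline\sigma$ and $\beta$.

For PDSOC$^{\sigma\beta}$, we assume that $\sigma_k$ is nonincreasing and construct $(\mathrm P_n)$ with $\gamma:=\underline\sigma\beta$. By induction, $x_i^ks_i^k\ge\sigma_k\beta\mu_k$, so the minimum in that procedure always equals $\sigma_k\beta\mu_k$. Both runs are therefore admissible.

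We consider iterations with $\mu_k\ge e^{-\Lambda}\mu_0$, to which Lemma 5.3 applies. Within an iteration we divide all variables by $\sqrt{\mu_k}$. For each ordinary pair, the linesearch condition reads
$$\varphi(\theta):=(1-\theta)v+\theta\sigma_k+E(\theta)-\psi(\theta)\ge0,\tag{6.1}$$
where $\psi(\theta)$ is $\gamma(1-\theta+\theta\sigma_k)$ or $\sigma_k\beta$. Since $\theta_k<1$, some pair is *blocking*, meaning that $\varphi(\theta_k)=0$ and $\varphi'(\theta_k)\le0$.

Let $\alpha_k$ be the polar angle of $(P_1,P_2)$ at $w^k$. By (5.1) and $\xi_k,\delta_k=O(\eta)$, its branches can be chosen so that
$$\alpha_{k+1}-\alpha_k=\Theta(\delta_k).\tag{6.2}$$
Iteration $k$ is *quiet* if $\delta_k\le K^{-1/8}$ and $\xi_k\le K^{-1/8}$. It is *critical* if it is quiet and $\pi/2-\alpha_k\in[W^{-3/2},2W^{-3/2}]$ modulo $2\pi$.

**Lemma 6.1** *In a critical iteration, the only blocking pair is the first pair of the chain belonging to $P_1$. Its error satisfies $E(\theta_k)\le-\Omega(\delta_k^3W^{-1/2})$.*

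**Proof.** In a quiet iteration, every ordinary pair has $E=o(1)$, by Lemmas 5.1 and 5.2. So a blocking pair has $v=\psi(0)+o(1)$. All pairs other than the chain pairs have $v\ge1-\eta$, and hence cannot block. For a blocking chain pair, the linear part of $\varphi$ has slope $\sigma_k(1-\gamma)+o(1)$ or $\sigma_k(1-\beta)+o(1)$. Therefore blocking requires
$$E'(\theta_k)\le-\Omega(1).\tag{6.3}$$
By (5.8), chain pair $j$ has
$$E^{[3]}=(1-\rho_j^2)\,dp_j\Big(\frac{\rho_j(dp_j)^2}{r_j}-2dp_j^c\Big)+\tilde O(M).\tag{6.4}$$

In a critical iteration, $P_1=\Theta(1/W)$ and $P_2=\Theta(\sqrt W)$. Since $\xi_k\le K^{-1/8}$, (5.1) gives
$$dP_1=-\Theta(\sqrt M),\quad dP_1^c=-\Theta(MW^{-2}),\quad dP_2=\Theta(\sqrt M\,W^{-3/2}),\quad dP_2^c=-\Theta(MW^{-1/2}).$$
The first pair of the first chain has $\rho_1=\Theta(1/(Wr_1))$. By (6.4), its cubic coefficient is at most $-\Omega(M^{3/2}W^{-2})$. Its quartic coefficient is $\tilde O(M^2)$. As $\theta_k\le K^{-9/8}$, the stated bound on its error follows.

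It remains to exclude the other chain pairs. In the first chain, (5.8) gives $dp_2=-\Theta(\sqrt M/(Wr_1))$ and $dp_2^c=\Theta(M/r_1)$. Let $j_0:=2$ in the first chain and $j_0:=1$ in the second. In both chains,
$$|dp_{j_0}|=O(\sqrt M/W),\qquad\kappa_{j_0}:=-dp_{j_0}^c/dp_{j_0}=\Theta(W\sqrt M),$$
and $p_j\ge\sqrt\gamma/4$ for $j\ge j_0$. Define $d_{j_0}:=dp_{j_0}$ and
$$d_{j+1}:=\rho_jd_j,\qquad\kappa_{j+1}:=\kappa_j-\frac{(1-\rho_j^2)d_j}{2p_j}.$$
Then $\kappa_j=\kappa_{j_0}+O(m\sqrt M/W)=\Theta(W\sqrt M)$. Induction with (5.8) gives
$$dp_j=d_j+\tilde O(1),\qquad dp_j^c=-\kappa_jd_j+\tilde O(\sqrt M).$$
Since $1-\rho_j^2=v_j/r_j^2=\Omega(1/W)$, we obtain from (6.4) and (5.8), for $j\ge j_0$,
$$E^{[3]}\ge\Omega(\sqrt M)\,d_j^2-\tilde O(M),\qquad|E^{[4]}|=\tilde O(M)(d_j^2+1).$$
As $\theta_k\le K^{-9/8}$, it follows that
$$E'(\theta_k)=\theta_k^2\big(3E^{[3]}+4\theta_kE^{[4]}\big)\ge-\tilde O(M\theta_k^2)=-o(1).$$
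This is incompatible with (6.3). □

**Theorem 6.2** *Fix $0<\underline\sigma\le\overline\sigma<1$, and let $\sigma_k\in[\underline\sigma,\overline\sigma]$. Consider either PDSOC$^\gamma$ with fixed $\gamma\in(0,1)$, or PDSOC$^{\sigma\beta}$ with fixed $\beta\in(0,1)$, nonincreasing $\sigma_k$ and $\gamma:=\underline\sigma\beta$. There is $c_4>0$ such that, for all sufficiently large $n$ and all $L\in[\log2,n^{1/13}]$, the algorithm applied to $(\mathrm P_n)$ from $w^0$ takes at least*
$$c_4\,\frac{n^{3/4}L}{(\log n)^{13/4}}$$
*iterations to achieve $(x^k)^\top s^k\le e^{-L}(x^0)^\top s^0$.*

**Proof.** Consider the iterations performed until this reduction is first achieved. By (5.11), they satisfy $\sum\delta_k=\Theta(KL)$ and $\sum\delta_k^4=O(L)$. By (6.2), the angle $\alpha_k$ completes $\Theta(KL)$ revolutions.

Call an iteration *long* if $\delta_k>K^{-1/8}$. There are $O(LK^{1/2})$ long iterations. Suppose that no long iteration $j\le k$ has $\tau_k-\tau_j\le K^{1/4}$. Then (5.12) and (5.14) give $\xi_k=O(K^{-1/4})$, so iteration $k$ is quiet. Both $\tau$ and $\alpha$ advance by $\Theta(\delta_k)$ per iteration, so each long iteration affects only $O(K^{1/4})$ revolutions. Hence all but $O(LK^{3/4})$ revolutions consist entirely of quiet iterations.

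Let $\mathcal K$ be the set of $k$ such that iterations $k-1$ and $k$ are both critical. In each quiet revolution, the angle crosses the critical arc, of length $W^{-3/2}$, in increments of size $O(K^{-1/8})$. Therefore
$$\sum_{k\in\mathcal K}\delta_k=\Omega(KLW^{-3/2}).\tag{6.5}$$

For $k\in\mathcal K$, the pair in Lemma 6.1 blocks iteration $k-1$. In iteration $k$, its function (6.1) therefore has $\varphi(0)=0$ under the $\gamma$ procedure. Under the $\sigma\beta$ procedure,
$$\varphi(0)=\beta\big(\sigma_{k-1}\mu_{k-1}/\mu_k-\sigma_k\big)\le\sigma_{k-1}-\sigma_k+2\theta_{k-1}.$$
In both cases, Lemma 6.1 gives
$$0=\varphi(\theta_k)\le\varphi(0)+\theta_k-\Omega(\delta_k^3W^{-1/2}).$$
We sum over $\mathcal K$, using $\sum\theta_k=O(L)$ and, in the second case, the monotonicity of $\sigma_k$. This yields $\sum_{k\in\mathcal K}\delta_k^3=O(L\sqrt W)$. By (6.5) and Hölder's inequality,
$$|\mathcal K|\ge\Big(\sum_{k\in\mathcal K}\delta_k\Big)^{3/2}\Big(\sum_{k\in\mathcal K}\delta_k^3\Big)^{-1/2}=\Omega(K^{3/2}W^{-5/2}L).$$
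The result follows from (4.1). □

## 7 Conclusions

We have determined two worst-case exponents for the PDSOC algorithm, for a fixed wide neighbourhood, central starting points and centring parameters bounded away from one. The best possible choice of stepsizes has exponent $2/3$. Under the assumptions of [4], the $\gamma$ and $\sigma\beta$ procedures have exponent $3/4$. On $(\mathrm P_n)$, these longest-step rules are slower than a short constant step by a factor $n^{1/12-o(1)}$. Reaching $O(\sqrt n\,L)$ in this setting requires changing more than the linesearch.

Our lower bounds concern real data, a common primal and dual stepsize, and $L\le n^{1/13}$, a range that we have not optimized. The logarithmic loss in Theorem 5.4 comes from the length of the chains and the density of the grid. We do not know whether it, or the loss in Theorem 6.2, can be removed.

## References

[1] W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.*, 16(2):400–417, 2005.

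[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2(1):140–178, 2018.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26(2):193–205, 2001.

[4] C. Cartis. On the convergence of a primal-dual second-order corrector interior point algorithm for linear programming. Technical report, Oxford University Computing Laboratory, 2005.

[5] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Programming*, 113(1):1–14, 2008.

[6] E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, Berlin, second edition, 2006.

[7] M. Kojima, S. Mizuno, and A. Yoshise. A primal-dual interior point algorithm for linear programming. In *Progress in Mathematical Programming*, pages 29–47. Springer, New York, 1989.

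[8] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Optimization Online, 2014.

[9] M. J. D. Powell. On the number of iterations of Karmarkar's algorithm for linear programming. *Math. Programming*, 62:153–197, 1993.

[10] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62:233–252, 1996.

[11] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.*, 56(3):385–458, 2014.

[12] S. J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia, 1997.

[13] Y. Zhang and D. Zhang. On polynomiality of the Mehrotra-type predictor-corrector interior-point algorithms. *Math. Programming*, 68:303–318, 1995.
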